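# A Short Proof of the Local Oracle Property of Penalized Likelihood in Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local oracle theorem of Huang, Chen, and Weng (2017, Theorem 1) is proved under its original conditions, with the quasi-true parameter interior to the parameter space, as the original proof also requires. The argument consists of the implicit function theorem, the central limit theorem, and one Taylor expansion at a fixed sample. The same construction gives their global oracle property under two added assumptions, one on the size of the penalty near zero and one on separation of the population maximum. Examples show that neither assumption can be dropped.

---

For $\theta\in\mathbb R^Q$ and $\mathcal J\subset\{1,\dots,Q\}$, write $\theta_{\mathcal J}$ for the subvector indexed by $\mathcal J$, and $\nabla_{\mathcal J}f$ and $\nabla^2_{\mathcal J}f$ for the matching blocks of the gradient and Hessian of $f$. The operator $\nabla$ always acts on $\theta$. The Euclidean, $\ell_1$, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The least eigenvalue of a symmetric matrix is $\omega_{\min}(\cdot)$.

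A model $\tau(\theta)$, $\theta\in\Theta\subset\mathbb R^Q$, specifies a mean $\mu(\theta)\in\mathbb R^P$ and a positive definite covariance matrix $\Sigma(\theta)$. With $\varphi_\theta$ the corresponding normal density, the penalized likelihood (PL) criterion is $\mathcal U(\theta,\gamma)=\mathcal L(\theta)-\mathcal R(\theta,\gamma)$, where

$$
\mathcal L(\theta)=\frac1N\sum_{n=1}^N\log\varphi_\theta(Y_n),\qquad 
\mathcal R(\theta,\gamma)=\sum_{q=1}^Q c_q\,\rho(|\theta_q|,\gamma).
$$

Here $c_q\in\{0,1\}$, $\rho(0,\gamma)=0$, and $\gamma=\gamma_N>0$. The dimensions $P$ and $Q$ are fixed. The data need not be normal, and the model may be misspecified.

Conditions A–F below restate those of Huang et al. (2017). Condition G is added. Only Theorem 2 uses F and G.

**Condition A.** The observations $Y_n$ are independent copies of a vector $Y$ with covariance $\Sigma^*\succ0$ and $\mathbb E\|Y\|^{4+\varepsilon}<\infty$ for some $\varepsilon>0$.

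**Condition B.** All third-order partial derivatives of $\tau$ exist on $\Theta$.

**Condition C.** There is a point $\theta^*$, with support $\mathcal A^*$, such that (1) $\theta^*$ maximizes $\mathbb E\mathcal L$ on $\Theta$; (2) every other maximizer has more nonzero entries; (3) no other maximizer lies in $\Theta_{\mathcal A^*}=\{\theta\in\Theta:\theta_q=0\text{ for }q\notin\mathcal A^*\}$; (4) $\omega_{\min}(-\mathbb E\nabla^2_{\mathcal A^*}\mathcal L(\theta))>\kappa_1>0$ for $\theta\in\Theta_{\mathcal A^*}$ near $\theta^*$.

**Condition D.** For all $y$ and all $\theta$ in a neighborhood of $\theta^*$, the third-order partial derivatives of $\log\varphi_\theta(y)$ are bounded in absolute value by a real function $K(y)$ with $\mathbb EK(Y)<\infty$.

**Condition E.** (1) $c_q=1$ for $q\notin\mathcal A^*$; (2) $\rho(t,\gamma)$ is nondecreasing and concave in $t$; (3) $\partial\rho/\partial t$ is continuous in $t$ and $\gamma$; (4) the right derivative of $\rho(\cdot,\gamma)$ at zero is $\gamma$; (5) for a constant $\delta>0$, $\partial\rho/\partial t$ vanishes when $t>\delta\gamma$.

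**Condition F.** The only maximizer of $\mathbb E\mathcal L$ on $\Theta$ is $\theta^*$, and $\omega_{\min}(-\mathbb E\nabla^2\mathcal L(\theta))>\kappa_2>0$ near $\theta^*$.

**Condition G.** (1) $N\rho(N^{-1/2},\gamma)\to\infty$; (2) for every $r>0$, $\sup\{\mathbb E\mathcal L(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\ge r\}<\mathbb E\mathcal L(\theta^*)$.

Throughout, $\theta^*$ is an interior point of $\Theta$. Huang et al. use this tacitly when they center the score at $\theta^*$. Without it the normal limit can fail, as it does for $\mathcal N(\theta,1)$ with $\Theta=[1,\infty)$ and $\theta^*=1$.

The proofs rest on the fact that $\log\varphi_\theta(y)$ is a quadratic polynomial in $y$. Let $T(y)$ list the monomials of degrees one and two, and let $a(\theta)$ list their coefficients. Put $Z_n=T(Y_n)-\mathbb ET(Y)$, $\bar Z=N^{-1}\sum_nZ_n$, and $m(\theta)=\mathbb E\mathcal L(\theta)$. Then

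$$
\mathcal L(\theta)=\ell(\theta,\bar Z),\qquad\text{where}\quad \ell(\theta,z)=m(\theta)+a(\theta)^Tz. \tag{1}
$$

The function $\ell$ is nonrandom, and $\bar Z=O_p(N^{-1/2})$ by Condition A.

Conditions B and D serve only to make $m$ and $a$ of class $C^2$ near $\theta^*$. This is immediate when $\tau$ is $C^2$, and it also follows from the conditions as worded. A function with bounded partial derivatives on a bounded box is Lipschitz, hence continuous and bounded. Applying this to the derivatives of orders two, one, and zero in turn shows that $\theta\mapsto\log\varphi_\theta(y)$ is $C^2$ for each $y$. The coefficients of a quadratic polynomial are fixed linear combinations of finitely many of its values, so they are $C^2$ too.

**Theorem 1 (local oracle property; Huang et al., 2017).** Let Conditions A–E hold with $\theta^*$ interior, and let $\gamma\to0$ and $\sqrt N\gamma\to\infty$. There is an estimator $\hat\theta$ that is a strict local maximizer of $\mathcal U(\cdot,\gamma)$ with probability tending to one, and

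(a) $\mathbb P(\{q:\hat\theta_q\ne0\}=\mathcal A^*)\to1$;

(b) $\sqrt N(\hat\theta_{\mathcal A^*}-\theta^*_{\mathcal A^*})\to_D\mathcal N(0,\mathcal F^{-1}\mathcal H\mathcal F^{-1})$, where

$$
\mathcal F=-\mathbb E\nabla^2_{\mathcal A^*}\mathcal L(\theta^*),\qquad 
\mathcal H=\mathbb E\big[\nabla_{\mathcal A^*}\log\varphi_{\theta^*}(Y)\,\nabla_{\mathcal A^*}\log\varphi_{\theta^*}(Y)^T\big].
$$

**Proof:** By (1) and Condition C, $\nabla\ell(\theta^*,0)=0$, and $\nabla^2_{\mathcal A^*}\ell(\theta^*,0)=-\mathcal F$ is invertible. The implicit function theorem therefore gives a $C^1$ map $g$ from a neighborhood of $z=0$ into $\Theta_{\mathcal A^*}$ with $g(0)=\theta^*$ and $\nabla_{\mathcal A^*}\ell(g(z),z)=0$. As $z\to0$,

$$
g(z)_{\mathcal A^*}-\theta^*_{\mathcal A^*}=\mathcal F^{-1}\nabla_{\mathcal A^*}\ell(\theta^*,z)+o(\|z\|),\qquad \nabla\ell(g(z),z)=O(\|z\|). \tag{2}
$$

The first relation comes from differentiating the equation for $g$, since $\nabla\ell(\theta^*,z)$ is linear in $z$. The second holds because its left side is $C^1$ and vanishes at zero.

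Set $\hat\theta=g(\bar Z)$, with any fixed value when $\bar Z$ is outside the domain of $g$. The vector $\nabla_{\mathcal A^*}\ell(\theta^*,\bar Z)$ is the average of the independent scores $\nabla_{\mathcal A^*}\log\varphi_{\theta^*}(Y_n)$. These are linear in $Z_n$, so they have mean zero and finite covariance $\mathcal H$. Thus (2) and the central limit theorem give (b).

By (2), $\hat\theta\to_p\theta^*$ and $s:=\|\nabla\mathcal L(\hat\theta)\|_\infty=O_p(N^{-1/2})$. Since $\gamma\to0$, $\sqrt N\gamma\to\infty$, and $\nabla^2\ell$ is continuous, with probability tending to one

$$
\min_{q\in\mathcal A^*}|\hat\theta_q|>\delta\gamma,\qquad s<\gamma,\qquad \omega_{\min}\big(-\nabla^2_{\mathcal A^*}\mathcal L(\hat\theta)\big)>\kappa_1. \tag{3}
$$

The first inequality gives (a), because $g$ takes values in $\Theta_{\mathcal A^*}$.

Now fix $N$ and a sample for which $\hat\theta=g(\bar Z)$ and (3) holds. Let $u,v\to0$, with $u$ supported on $\mathcal A^*$ and $v$ on its complement. The penalty is flat near the nonzero entries of $\hat\theta$, so by Condition E the move to $\hat\theta+u+v$ raises it by $\gamma\|v\|_1+o(\|v\|_1)$. In the second-order Taylor expansion of $\mathcal L$ at $\hat\theta$, the term linear in $u$ vanishes, the term linear in $v$ is at most $s\|v\|_1$, and every quadratic term containing $v$ is $o(\|v\|_1)$. Hence

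$$
\mathcal U(\hat\theta+u+v,\gamma)-\mathcal U(\hat\theta,\gamma)\le-\frac{\kappa_1}{2}\|u\|^2-(\gamma-s)\|v\|_1+o\big(\|u\|^2+\|v\|_1\big). \tag{4}
$$

The right side is negative for all sufficiently small $(u,v)\ne0$. So $\hat\theta$ is a strict local maximizer. ∎

The closest earlier proofs also show that the likelihood estimator on the true support is a local PL maximizer (Kwon & Kim, 2012; Huang et al., 2017). Huang et al. use three lemmas, and the work of each is shortened here.

- Their first lemma obtains a consistent root by controlling a cubic remainder on a sphere, and then expands the score to get the limit of White (1982). Here the map $g$ supplies existence, consistency, and the linearization together.
- Their second lemma, after Fan and Lv (2011, Theorem 1), proves maximality on the support and extends it by projection, the mean value theorem, and concavity of $\rho$. Inequality (4) treats all directions at once and needs no concavity.
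- Their third lemma bounds three failure probabilities, with a further stochastic expansion for the inactive scores. Here (3) is read off from (2) and continuity.

The older route of Fan and Li (2001) has three stochastic steps: a rate bound for a penalized maximizer, a sparsity lemma, and an expansion of the penalized score. It assumes a nonsingular full information matrix, which Condition C does not provide. Boundary comparison followed by a separate check of the inactive coordinates remains in use in fixed dimension (Christensen, Choi, Yang, & Xue, 2026).

The individual ideas above are not new. Treating an estimator as an implicit function of sample moments is classical in covariance structure analysis (e.g., Shapiro, 1983). The first two inequalities in (3) form an event of the kind used by Fan, Xue, and Zou (2014, Theorem 2). The geometry of (4), smooth along the support and sharp across it, is the partial smoothness of Lewis (2002). Vaiter, Peyré, and Fadili (2014) used that geometry, with a deterministic perturbation of sample moments, to prove model consistency for least squares with convex penalties. The contribution here is to combine these ideas so that the only probabilistic input is the behavior of one sample mean. The argument depends on (1) and on fixed dimension, so it does not replace the high-dimensional results in the papers cited.

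The proof uses only finite fourth moments, $C^2$ smoothness, Condition C(1), Condition C(4) at $\theta^*$, and parts (1), (4), and (5) of Condition E. It also allows the neighborhood in (4) to depend on the sample. A global result needs a fixed neighborhood and control outside it, which Conditions F and G provide.

**Theorem 2 (global oracle property).** Under the assumptions of Theorem 1 and Conditions F and G, the estimator $\hat\theta$ constructed above is the unique global maximizer of $\mathcal U(\cdot,\gamma)$ with probability tending to one. The global maximizer therefore satisfies (a) and (b).

**Proof:** Use Condition F and continuity to choose a ball $B\subset\Theta$ centered at $\theta^*$ on which $\omega_{\min}(-\nabla^2\ell(\theta,z))>\kappa_2$ for all small $z$, and on which $|\theta_q|>|\theta_q^*|/2$ for $q\in\mathcal A^*$. For large $N$, the penalties on $\mathcal A^*$ are constant over $B$. With probability tending to one, Taylor's theorem then gives, whenever $\hat\theta+h\in B$,

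$$
\mathcal U(\hat\theta+h,\gamma)-\mathcal U(\hat\theta,\gamma)\le-\frac{\kappa_2}{2}\|h_{\mathcal A^*}\|^2+\sum_{q\notin\mathcal A^*}\Big\{s|h_q|-\frac{\kappa_2}{2}h_q^2-\rho(|h_q|,\gamma)\Big\}. \tag{5}
$$

Put $w=\sqrt N|h_q|$, $\sigma=\sqrt Ns$, and $r_N=N\rho(N^{-1/2},\gamma)$. Concavity and monotonicity give $N\rho(|h_q|,\gamma)\ge r_N\min(w,1)$. So $N$ times a summand is at most $(\sigma-r_N)w$ if $w\le1$, and at most $\sigma^2/(2\kappa_2)-r_N$ if $w\ge1$. Since $\sigma=O_p(1)$ and $r_N\to\infty$, with probability tending to one the right side of (5) is negative for all $h\neq0$.

It remains to exclude points outside $B$. For small $z$, the vector $\mathbb ET(Y)+z$ lists the moments of a normal law whose covariance $\Sigma_z$ is close to $\Sigma^*\succ0$. The expectation of $\log\varphi_\theta$ under this law is $\ell(\theta,z)$, so nonnegativity of the Kullback–Leibler divergence gives $\ell(\theta,z)\le-\frac12\log\det(2\pi e\Sigma_z)$. Hence there are $\eta>0$ and $M<\infty$ with $\ell(\theta,z)\le M$ for all $\theta\in\Theta$ and $\|z\|\le\eta$.

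Let $\lambda=\|\bar Z\|/\eta=o_p(1)$. Because $\ell$ is affine in $z$, when $\lambda\le1$ we have

$$
\mathcal U(\theta,\gamma)\le\ell(\theta,\bar Z)\le(1-\lambda)m(\theta)+\lambda M\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

By Condition G(2), the supremum of $\mathcal U$ outside $B$ is thus at most $m(\theta^*)-d+o_p(1)$ for some $d>0$. On the other hand, $0\le\mathcal R\le Q\delta\gamma^2$, so $\mathcal U(\hat\theta,\gamma)\to_pm(\theta^*)$. This completes the proof. ∎

The coordinatewise bound (5) follows Huang et al. (2017), with the actual score size $s$ in place of its upper bound $\gamma$. Kwon and Kim (2012) prove a global result for SCAD when the log-likelihood is strictly concave.

Condition G is mild in the usual cases. For SCAD and MCP with a fixed shape parameter, $\rho(t,\gamma)\ge\gamma t/2$ when $t/\gamma$ is small, so G(1) follows from $\sqrt N\gamma\to\infty$. Condition G(2) is the standard requirement of a well-separated maximum. It follows from Condition F when $\Theta$ is compact and $\tau$ is continuous.

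Huang et al. state their Theorem 2 under Conditions A–F alone. In that generality it is false, and each part of Condition G excludes a counterexample.

For G(1), take the model $\mathcal N(\theta,I_2)$ on $\Theta=\mathbb R^2$, with true value $\theta^*=(1,0)^T$ and $(c_1,c_2)=(0,1)$. Let $\gamma=N^{-1/3}$ and

$$
\frac{\partial\rho(t,\gamma)}{\partial t}=\Big(\gamma-\frac{t}{\min(\gamma^2,1)}\Big)_+ .
$$

Conditions A–F and G(2) hold, with $\delta=1$, and $\rho\le\gamma^4/2$. Let $\bar y$ be the sample mean of the second coordinate. Changing $\theta_2$ from $0$ to $\bar y$ raises $\mathcal U$ by at least $(N\bar y^2-N^{-1/3})/(2N)$. Since $N\bar y^2\sim\chi^2_1$, this gain is positive with probability tending to one, and then no global maximizer has the correct support.

For G(2), take $Y\sim\mathcal N(0,1)$, $\Theta=\mathbb R$, $\Sigma(\theta)=1$, $c_1=0$, and $\mu(\theta)=(\theta-1)/\{1+(\theta-1)^2\}$. With $\rho$ the MCP and $\gamma=N^{-1/3}$, Conditions A–F and G(1) hold at $\theta^*=1$. Whenever $0<|\bar Y|<1/2$, the equation $\mu(\theta)=\bar Y$ has two roots, and both are global maximizers. Uniqueness therefore fails with probability tending to one.

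Theorem 1 applies to both examples, since it requires neither Condition F nor Condition G.
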